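\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dmin}{\underline{d_0}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assump}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Cluster Detection without an Eigen-gap:\\ Sharp Guarantees for the Spectral Embedding Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Small clusters attached to a large background can be found by thresholding the spectral embedding norm, the sum of squares of the Laplacian eigenvectors below a cutoff. Cheng and Mishne proved that this succeeds if the spectrum has a gap at the cutoff and the total weight of the cluster-background edges is small compared with that gap. They conjectured that both requirements can be relaxed. We remove the gap, and we replace the total weight by a coefficient which measures how likely a random walk is to change sides within a given time. Exact separation then holds on an explicit interval of cutoffs, and the earlier theorem is a special case. For a single cluster, smallness of the coefficient is also necessary for high-contrast detection at low cutoffs. Expressed through the cross weight of individual nodes, our condition loses one logarithm of the cluster size, and we show that this loss cannot be avoided. We also give conditions under which a cluster appears in the norm precisely when the cutoff passes its conductance.
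\end{abstract}

\section{Introduction}

In anomaly detection and in the segmentation of small objects, most data points belong to a background and only a few form the clusters of interest. A large background, such as a sampled manifold, has many Laplacian eigenvalues near zero. The eigenvectors which carry the clusters are therefore not the leading ones, and they mix with background eigenvectors of similar frequency.

Cheng and Mishne \cite{CM} proposed to sum the squares of many eigenvectors and to threshold the resulting \emph{spectral embedding norm}. Their main theorem starts from the graph in which clusters and background are disconnected. Suppose that the first $|I|$ eigenvectors of this graph separate the two parts. The theorem says that they still do after the missing edges are restored, provided that the $|I|$-th eigenvalue is followed by a gap of order $\Delta$, and that
\[
C/\dmin\lesssim\Delta .
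\]
Here $C$ is the total weight of the restored edges and $\dmin$ is the smallest degree. As the background grows, its eigenvalues become dense, and this condition forces $C\to0$. Their experiments show no such restriction, and they conjecture after the theorem that both the gap and the condition on $C$ can be relaxed.

In this paper we prove the conjecture and determine how far the relaxation can go. Without a gap the spectral projection is unstable, so we do not try to follow it. We show instead that every low-frequency function on the connected graph is \emph{uniformly} close to the span of the $|I|$ initial eigenvectors, and that the cluster part of that span is retained. This gives exact separation on an interval of cutoffs, with no assumption on the spacing of the eigenvalues (Theorem \ref{thm:main}).

The connection strength enters through a \emph{crossing coefficient} $\kappa$, which only has to be below a constant multiple of the initial margin. For example, take mutually disconnected clusters of about $m$ nodes each. It then suffices that each node sends a fraction $\lesssim\Lambda/\log m$ of its weight to the other side, where $\Lambda$ is the $(|I|+1)$-th initial eigenvalue itself and not a difference of eigenvalues. Three further results address sharpness. They locate the cutoff at which a cluster appears (Theorem \ref{thm:depth}), give a converse in terms of $\kappa$ (Theorem \ref{thm:converse}), and show that the factor $\log m$ is needed (Proposition \ref{prop:log}).

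Section \ref{sec:setup} describes the model and a simple example. The results are stated in Section \ref{sec:theory} and applied to manifold-like backgrounds in Section \ref{sec:examples}. Section \ref{sec:proofs} contains the proofs, and the last section lists some limitations.

{\bf Notations.} $\one_A$ is the indicator of a set $A$, and $\|\cdot\|_\infty$ is the maximum norm. A function on the nodes is also regarded as a diagonal matrix.

\subsection{Related works}

The closest result is \cite[Theorem 3.1]{CM}, and we know of no later improvement of it. A different sum over eigenfunctions was used for outlier detection in \cite{CMS}. Up to normalization the embedding norm is the vertex spectral measure, which Lyons and Oveis Gharan \cite{LO} bound in order to estimate return probabilities. Peng, Sun and Zanetti \cite{PSZ} showed that in a well-clustered graph the smaller clusters are embedded farther from the origin. They assume a gap after the cluster eigenvalues, and their conclusion holds on average over the nodes.

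Row-wise perturbation bounds for invariant subspaces were proved by Damle and Sun \cite{DS}, and recently for kernel Laplacians by Lin et al.\ \cite{LPZZ}. Both assume an eigen-gap. Boedihardjo, Deng and Strohmer \cite{BDS} control the first $k$ eigenvectors of the unnormalized Laplacian of a graph with $k$ blocks. They need the cross weight of every node to be at most $\lambda_*/(16(1+c)\log n)$, where $\lambda_*$ is the least algebraic connectivity of a block and $c$ is $n$ divided by the least block size. For a growing background, $\lambda_*\to0$ and $c\to\infty$. The logarithmic cost of passing from $\ell^2$ to $\ell^\infty$ already appears in their work, which leaves open whether their eigenvector bound needs it.

Our tools have classical sources. Comparing spectral subspaces at two different levels goes back to Davis and Kahan \cite{DK}, and we use Heinz's integral solution of the Sylvester equation (see \cite{BR}). The coefficient $\kappa$ is a discrete Kato norm. The associated form bound, and Khasminskii's argument relating it to a killing probability, are standard for Schr\"odinger operators \cite{AS,SV}. Small eigenvalues are identified with escape rates in the theory of metastability \cite{BEGK}. Theorem \ref{thm:depth} is an analogue in which the escape rate lies inside the background spectrum. We prove below the forms of these facts that we need.

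\section{The Embedding Norm on a Split Graph}\label{sec:setup}

\subsection{Clusters, background and cross edges}

Let $W$ be a symmetric nonnegative affinity matrix on a set $\cV$ of $n$ nodes, partitioned into a background $\cB$ and a cluster part $\cC$. As in \cite{CM}, write $W=W_0+E$, where $E\ne0$ contains the edges between $\cB$ and $\cC$. Let $d,d_0,d_E$ be the row sums of $W,W_0,E$, and assume $\dmin:=\min d_0>0$. Define
\[
q=\frac{d_E}{d_0},\qquad \eta=\max_x q(x),\qquad C=\sum_{x\in\cB,\,y\in\cC}W(x,y).
\]
Since $d_E\le C$, we have $\eta\le C/\dmin$. The geometric mean of these two quantities satisfies
\[
\eta\le\zeta:=\sqrt{\eta C/\dmin}\le C/\dmin .
\]

\subsection{Laplacians and cutoffs}

Put $P=d^{-1}W$, $P_0=d_0^{-1}W_0$, $L=\mathrm{Id}-P$ and $L_0=\mathrm{Id}-P_0$. The two Laplacians are self-adjoint for $\langle f,g\rangle=\sum dfg$ and $\langle f,g\rangle_0=\sum d_0fg$ respectively, with norms $\|\cdot\|$ and $\|\cdot\|_0$. Write $\cE(f)=\langle f,Lf\rangle$, $\cE_0(f)=\langle f,L_0f\rangle_0$ and $\|f\|_E^2=\sum d_Ef^2$. Since $\cE(f)=\frac12\sum W(x,y)(f(x)-f(y))^2$,
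\begin{equation}\label{eq:compare}
\|f\|^2=\|f\|_0^2+\|f\|_E^2,\qquad \cE_0(f)\le\cE(f)\le\cE_0(f)+2\|f\|_E^2 .
\end{equation}

Let $(\mu_k,\psi_k)$ and $(\mu_k^0,\psi_k^0)$ be orthonormal eigenpairs of $L$ and $L_0$, with the eigenvalues in $[0,2]$ listed in increasing order. Each $\psi_k^0$ is chosen to be supported on $\cB$ or on $\cC$, and is called a $\cB$- or $\cC$-eigenvector. The embedding norm at cutoff $\lambda\ge0$ is
\[
S_\lambda(x)=\sum_{\mu_k\le\lambda}\psi_k(x)^2 .
\]
We say that $S_\lambda$ \emph{separates} if $\min_\cC S_\lambda>\max_\cB S_\lambda$, so that a threshold recovers $\cC$ exactly. With $\cF_\lambda=\operatorname{span}\{\psi_k:\mu_k\le\lambda\}$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:extremal}
\sqrt{S_\lambda(x)}=\max\{f(x): f\in\cF_\lambda,\ \|f\|\le1\}.
\end{equation}

\subsection{A circle with one cluster}

The following is a discrete version of the toy example in \cite{CM}. Let $\cB$ be a cycle of $N$ nodes and $\cC$ a clique of $M\ll N$ nodes, both with unit degrees, joined by arbitrary edges of total weight $C$. Every gap in the initial spectrum is at most $2\pi/N$, so the theorem of \cite{CM} requires $C<1/N$. Section \ref{sec:examples} shows that $C\lesssim1/M$ is enough, however long the cycle is. When $CM$ is small, the cluster appears in $S_\lambda$ at $\lambda\approx C/M$, a level below which the cycle has on the order of $1+N\sqrt{C/M}$ eigenvalues. It stays separated up to $\lambda\asymp M^{-2}$.

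\section{Analysis of Detection without an Eigen-gap}\label{sec:theory}

\subsection{Initial separation and the crossing coefficient}

Fix a set of leading indices $I=\{1,\dots,|I|\}$ with $|I|<n$, and define
\[
S^0(x)=\sum_{k\in I}\psi_k^0(x)^2,\qquad \sigma^2=\max_\cV S^0,\qquad
\gamma=\frac{\min_\cC\sqrt{S^0}-\max_\cB\sqrt{S^0}}{\sigma}\le1 .
\]
Let $\Lambda=\mu^0_{|I|+1}$, and let $a$ be the largest eigenvalue of a $\cC$-eigenvector in $I$. The following is assumed throughout.

\begin{assump}\label{as:1}
The initial margin $\gamma$ is positive, and $a<\Lambda$.
\end{assump}

The number $a$ reflects the connections among the clusters. It is zero for a single well-connected cluster, or for several with no edges between them. The assumption does not ask for an eigen-gap: background eigenvalues may be arbitrarily dense in $[0,\Lambda]$, and $\mu^0_{|I|}=\Lambda$ is allowed.

For comparison, the assumptions of \cite{CM} give, by Proposition 1 there, numbers $U$ and $g$ such that $\sigma^2\le U$ and $\min_\cC S^0-\max_\cB S^0\ge gU>0$. In their notation $g=(\#)/(1+2\varepsilon_1)$. It follows that $\gamma\ge g/2$. Their theorem further requires a gap $2\Delta>0$ after $I$, and $C/\dmin\le\frac{\Delta}{8(1+\Delta/4)}\log(1+g/2)$. Its hypotheses therefore imply Assumption \ref{as:1} together with
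\begin{equation}\label{eq:CM}
\Lambda-\mu^0_{|I|}\ge2\Delta,\qquad C/\dmin\le\gamma\Delta/8 .
\end{equation}

We measure the cross edges along a random walk. Call a time $T\ge1/\Lambda$ \emph{admissible} if
\begin{equation}\label{eq:T}
\sum_{k\notin I}e^{-T\mu_k^0}\psi_k^0(x)^2\le\sigma^2\qquad\text{for all }x\in\cV .
\end{equation}
Fix any admissible $T$. The \emph{crossing coefficient} is
\begin{equation}\label{eq:kappa}
\kappa=\big\|(L_0+T^{-1})^{-1}q\big\|_\infty=\max_x\ \mathbb{E}_x\int_0^\infty e^{-s/T}q(Z_s)\,ds ,
\end{equation}
where $Z$ is the continuous-time walk with transition matrices $e^{-sL_0}$. Since $q$ is the rate of crossing to the other side, $\kappa$ is the expected number of attempted crossings in a time of order $T$, from the worst starting node. We also put
\[
m=\frac1{\dmin\sigma^2},\qquad \ell=\max\{1,\log m\},\qquad b(\mu)=\min\{\eta,\ \kappa(\mu+T^{-1})\}.
\]
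In the setting of \cite{CM} with comparable degrees, $m$ is of the order of the size of one cluster.

\begin{lemma}\label{lem:basic}
(i) The time $\ell/\Lambda$ is admissible. For every admissible $T$, $\kappa\le\eta T$.

(ii) Let $z>0$, and let $f$ be supported on $A\in\{\cB,\cV\}$. Then
\[
\|f\|_E^2\le\Big(\max_A\,(L_0+z)^{-1}q\Big)\big(\cE_0(f)+z\|f\|_0^2\big).
\]

(iii) $|\mu_k-\mu_k^0|\le2b(\mu_k^0)$ for every $k$.
\end{lemma}

Part (iii) translates cutoffs into numbers of eigenvectors. All proofs are in Section \ref{sec:proofs}.

\subsection{Uniform stability and separation}

For a node $x$, define
\[
u_x=\frac1{\sqrt{S^0(x)}}\sum_{k\in I}\psi_k^0(x)\psi_k^0,\qquad
w_\lambda(x)=\max\{\langle u_x,f\rangle_0: f\in\cF_\lambda,\ \|f\|\le1\}.
\]
Here $S^0(x)>0$ because the constants lie in the span of the eigenvectors in $I$. We have $\|u_x\|_0=1$, and $w_\lambda(x)\in[0,1]$ measures how much of $u_x$ lies below the cutoff in the connected graph. The first proposition reduces the pointwise behavior of $S_\lambda$ to this $\ell^2$ quantity.

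\begin{proposition}[Uniform approximation]\label{prop:uniform}
For $0\le\lambda<\Lambda$, let
\[
\varepsilon(\lambda)=\frac{\min\{10\kappa\Lambda e^{3\lambda T/2},\ 3\zeta\}}{\Lambda-\lambda}.
\]
If $\varepsilon(\lambda)<1$, then for all $x\in\cV$,
\[
\Big|\sqrt{S_\lambda(x)}-w_\lambda(x)\sqrt{S^0(x)}\Big|\le\frac{\varepsilon(\lambda)}{1-\varepsilon(\lambda)}\,\sigma .
\]
\end{proposition}

On the background the trivial bound $w_\lambda\le1$ suffices. This is why background eigenvalues may cross the cutoff freely. On the clusters we need a lower bound.

\begin{proposition}[Retention of the clusters]\label{prop:retain}
For $\lambda>a$ and $x\in\cC$,
\[
1-w_\lambda(x)^2\le\beta(\lambda):=b(\lambda)+\frac{4b(\lambda)^2}{(\lambda-a)^2}.
\]
\end{proposition}

Together they give the main result.

\begin{theorem}[Separation without an eigen-gap]\label{thm:main}
Under Assumption \ref{as:1}, $S_\lambda$ separates $\cC$ from $\cB$ for every $\lambda\in(a,\Lambda)$ such that
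\begin{equation}\label{eq:main}
\varepsilon(\lambda)\le\gamma/4,\qquad\beta(\lambda)\le\gamma/2 .
\end{equation}
In particular, it separates in each of the following cases:
\begin{align*}
\text{(a)}\quad&\kappa\le\frac{\gamma}{170}\quad\text{and}\quad a+\frac{6\kappa}{\sqrt\gamma\,T}\le\lambda\le\frac1{2T};\\
\text{(b)}\quad&\eta\le\frac{\gamma\Lambda}{170\,\ell}\quad\text{and}\quad a+\frac{6\eta}{\sqrt\gamma}\le\lambda\le\frac{\Lambda}{2\ell};\\
\text{(c)}\quad&a+\frac{4\eta}{\sqrt\gamma}\le\lambda\le\Lambda-\frac{12\zeta}{\gamma}.
\end{align*}
\end{theorem}

We add two comments. First, cases (a) and (b) involve neither the total weight $C$, nor the size of the background, nor the number of clusters. Their intervals are nonempty when $a\le0.4/T$ and $a\le0.4\Lambda/\ell$ respectively. When $a=0$, the endpoints in (a) have ratio $\sqrt\gamma/(12\kappa)>14$. This is a plateau of valid cutoffs, of the kind observed numerically in \cite{CM}.

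Second, case (c) alone contains \cite[Theorem 3.1]{CM}. Under \eqref{eq:CM} we have $\eta\le\zeta\le\gamma\Delta/8$ and $a\le\Lambda-2\Delta$, so $\lambda=\Lambda-3\Delta/2$ satisfies (c). By Lemma \ref{lem:basic}(iii), each eigenvalue moves by at most $2\eta\le\Delta/4$. Hence $\{k:\mu_k\le\lambda\}=I$, and the first $|I|$ eigenvectors separate.

\subsection{Sharpness of the analysis}

1. {\it The cutoff at which a cluster appears.}
Suppose $a=0$. The $\cC$-eigenvectors in $I$ then span the indicators of the connected components $\cC_1,\dots,\cC_K$ of $\cC$, and $S^0=1/\sum_{\cC_j}d_0$ on $\cC_j$. For a component joined to $\cB$, define its conductance and a crossing coefficient at that scale:
\[
\varphi_j=\frac{\sum_{\cC_j}d_E}{\sum_{\cC_j}d},\qquad
\kappa_j=\max\Big\{2\kappa,\ \max_\cB\,(L_0+\varphi_j)^{-1}q\Big\}.
\]

\begin{theorem}[Transition at the conductance]\label{thm:depth}
Let $a=0$, $\kappa\le1/170$ and $0<\lambda\le1/(2T)$. There is $\theta_j(\lambda)\in[0,1]$ such that
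\[
\Big|\sqrt{S_\lambda(x)}-\sqrt{\theta_j(\lambda)S^0(x)}\Big|\le62\kappa\sigma\qquad\text{for all }x\in\cC_j .
\]
It satisfies $\theta_j(\lambda)\ge1-\varphi_j/\lambda$ and, for $\lambda\ne\varphi_j$,
\[
\big|\theta_j(\lambda)-\one_{\{\lambda>\varphi_j\}}\big|\le2\kappa_j\,\frac{\varphi_j(\lambda+\varphi_j)}{(\lambda-\varphi_j)^2}.
\]
\end{theorem}

For small $\kappa_j$, the cluster thus appears within a window of relative width $O(\sqrt{\kappa_j})$ around $\varphi_j$, however many background eigenvalues lie there.

\medskip
2. {\it Necessity of a small crossing coefficient.}
Suppose that $I$ contains exactly one $\cC$-eigenvector, as in outlier detection. Then $a=0$ and $S^0=\sigma^2$ on $\cC$. The distance from ideal contrast is
\[
\operatorname{err}(\lambda)=\big\|\sigma^{-1}\sqrt{S_\lambda}-\one_\cC\big\|_\infty .
\]

\begin{theorem}[Converse]\label{thm:converse}
In this setting, if $\max\{\operatorname{err}(\lambda),\lambda T\}\le\rho\le1/500$ for some $\lambda\ge0$, then $\kappa\le22\rho$. Along any sequence of such graphs with $\gamma\to1$, there exist cutoffs with $\lambda T\to0$ and $\operatorname{err}(\lambda)\to0$ if and only if $\kappa\to0$.
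\end{theorem}

3. {\it Necessity of the logarithm.}
If the constant in case (b) is enlarged, even bare separation can fail, at all cutoffs at once.

\begin{proposition}\label{prop:log}
There are graphs with $m=|\cC|$ arbitrarily large, $d_0\equiv1$, $I=\{1,2\}$, $\mu_2^0=0$, $\Lambda=1/20$, $\gamma\ge1/2$ and
\[
\eta\le30\Lambda/\log m,
\]
for which $S_\lambda$ does not separate for any $\lambda\ge0$.
\end{proposition}

These graphs have $\kappa\le30$ for $T=\ell/\Lambda$. So for a fixed margin, the conditions on $\kappa$ in (a) and on $\eta$ in (b) are both optimal up to a constant factor, even if a constant eigen-gap is available.

\section{Examples: Manifold-like Backgrounds}\label{sec:examples}

Let $d_0\equiv1$, and let $\cC$ consist of $M\ge2$ nodes with all affinities, including loops, equal to $1/M$. Assume that the background has dimension $p$, in the sense that
\begin{equation}\label{eq:heat}
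e^{-sL_0}(x,y)\le A\big(|\cB|^{-1}+s^{-p/2}\big),\qquad x,y\in\cB,\ s>0 .
\end{equation}
The cross edges are arbitrary. We treat $p=1$ and $p\ge3$, and set
\[
\xi=CM\quad(p=1),\qquad\xi=(\eta^{p-2}C^2)^{1/p}\quad(p\ge3).
\]

\begin{proposition}\label{prop:example}
There are constants $c_1,c_2$, depending only on $A$ and $p$, with the following property. If $|\cB|\ge c_1M$, then Assumption \ref{as:1} holds for some $I$ with $a=0$, $\sigma^2=1/M$ and $\gamma\ge1/2$, and $T=c_1M^{2/p}$ is admissible. If also $\xi\le1$, then
\[
\kappa\le c_2\xi,\qquad\kappa_1\le c_2\big(\sqrt\xi+M/|\cB|\big).
\]
\end{proposition}

By Theorem \ref{thm:main}, separation holds on an interval of cutoffs once $\xi$ is below a constant depending only on $A$ and $p$. Suppose now that $\xi\to0$ and $M/|\cB|\to0$. Then $\varphi_1\sim C/M$, and for fixed $\delta>0$ Theorem \ref{thm:depth} gives, uniformly on $\cC$,
\[
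MS_\lambda\to
\begin{cases}
0,&0<\lambda\le(1-\delta)C/M,\\
1,&(1+\delta)C/M\le\lambda\le1/(2T).
\end{cases}
\]
On $\cB$, Proposition \ref{prop:uniform} gives $MS_\lambda\le1/4+o(1)$ in both ranges.

The nearest-neighbor torus $(\mathbb{Z}/N\mathbb{Z})^p$ is an instance. Its eigenvalues are $p^{-1}\sum_i(1-\cos(2\pi k_i/N))$ with $|k_i|\le N/2$. The inequality $1-\cos t\ge2t^2/\pi^2$ on $[-\pi,\pi]$ bounds its heat kernel by $(N^{-1}+\sqrt{\pi p/(8s)})^p$, which gives \eqref{eq:heat}. Consecutive eigenvalues differ by at most $2\pi/N$, so \eqref{eq:CM} forces $C<1/N$. For $p=3$, we only need $\eta C^2$ to be below an absolute constant. This allows a cross edge of constant weight, or evenly spread edges of total weight $C\asymp M^{1/3}$, for arbitrarily large $N$.

\section{Proofs}\label{sec:proofs}

The matrices $e^{-sL_0}$ are stochastic and block diagonal, and $(L_0+z)^{-1}=\int_0^\infty e^{-zs}e^{-sL_0}ds$ for $z>0$. The matrix $P$ is a contraction for both $\|\cdot\|$ and $\|\cdot\|_\infty$. We also use $1/T\le\Lambda\le2$.

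\begin{proof}[Proof of Lemma \ref{lem:basic}]
(i) We have $\sum_k\psi_k^0(x)^2=1/d_0(x)\le m\sigma^2$. For $T=\ell/\Lambda$, the left side of \eqref{eq:T} is therefore at most $e^{-\ell}m\sigma^2\le\sigma^2$. The bound $\kappa\le\eta T$ is immediate from \eqref{eq:kappa}.

(ii) The best constant in the inequality is the largest eigenvalue of $(L_0+z)^{-1}\operatorname{diag}(q)$ restricted to $A$. This matrix is nonnegative, so its spectral radius is at most its largest row sum, which is $\max_A(L_0+z)^{-1}q$.

Taking $z=1/T$, and using also $\|f\|_E^2\le\eta\|f\|_0^2$, we obtain
\begin{equation}\label{eq:form}
\|f\|_0\le r\ \text{ and }\ \cE_0(f)\le\mu r^2\quad\Longrightarrow\quad\|f\|_E^2\le b(\mu)r^2 .
\end{equation}

(iii) Let $\|f\|_0=1$ and $\cE_0(f)=\mu$. By \eqref{eq:compare} and \eqref{eq:form},
\[
\frac{\mu}{1+b(\mu)}\le\frac{\cE(f)}{\|f\|^2}\le\mu+2b(\mu).
\]
Both bounds increase with $\mu$, because $b$ is nondecreasing and $b(\mu)/\mu$ is nonincreasing. By the min--max principle they bound $\mu_k$ when $\mu=\mu_k^0$. Finally, $\mu/(1+b)\ge\mu-2b$ for $\mu\le2$.
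\end{proof}

The next two proofs use the operator $R=L_0-L=P-P_0$. From $(d_0+d_E)Pg=W_0g+Eg$ we get
\[
Rg(y)=\frac1{d_0(y)}\sum_zE(y,z)\big(g(z)-Pg(y)\big).
\]
Consequently, using the symmetry of $E$ and Cauchy--Schwarz for the second bound,
\begin{equation}\label{eq:R}
|Rg|\le2\|g\|_\infty\,q,\qquad|\langle h,Rg\rangle_0|\le\|h\|_E\big(\|g\|_E+\|Pg\|_E\big).
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:uniform}]
Let $\Pi_0$ be the $\langle\cdot,\cdot\rangle_0$-orthogonal projection onto $\operatorname{span}\{\psi_k^0:k\in I\}$, and let $Q_0=\mathrm{Id}-\Pi_0$. Put $\bar\sigma=\max\{\sigma,\max_\cV\sqrt{S_\lambda}\}$ and $\varepsilon=\varepsilon(\lambda)$. We claim that
\begin{equation}\label{eq:claim}
\|Q_0f\|_\infty\le\varepsilon\bar\sigma\qquad\text{for all }f\in\cF_\lambda\text{ with }\|f\|\le1 .
\end{equation}
Assume this for the moment. Since $\Pi_0f(x)=\sqrt{S^0(x)}\langle u_x,f\rangle_0$, maximizing over $f$ in \eqref{eq:extremal} gives $|\sqrt{S_\lambda}-w_\lambda\sqrt{S^0}|\le\varepsilon\bar\sigma$. In particular $\bar\sigma\le\sigma+\varepsilon\bar\sigma$, so $\bar\sigma\le\sigma/(1-\varepsilon)$, and the proposition follows.

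To prove \eqref{eq:claim}, put $f_s=e^{sL}f$. Both $f_s$ and $Pf_s$ lie in $\cF_\lambda$ and have norm at most $e^{\lambda s}$. By \eqref{eq:extremal}, \eqref{eq:compare}, \eqref{eq:form} and $b(\lambda)\le\kappa e^{\lambda T}/T$,
\begin{equation}\label{eq:fs}
\|f_s\|_\infty\le\bar\sigma e^{\lambda s},\qquad
\|f_s\|_E+\|Pf_s\|_E\le2\sqrt{\kappa/T}\,e^{\lambda T/2}e^{\lambda s}.
\end{equation}
The function $s\mapsto Q_0e^{-sL_0}f_s$ has derivative $-Q_0e^{-sL_0}Rf_s$. Its $\|\cdot\|_0$-norm is at most $e^{-(\Lambda-\lambda)s}$, which tends to zero. Hence
\begin{equation}\label{eq:sylvester}
Q_0f=\int_0^\infty Q_0e^{-sL_0}Rf_s\,ds .
\end{equation}

\emph{The bound in terms of $\zeta$.} We have $\|q\|_0^2=\sum d_Eq\le2C\eta$. By \eqref{eq:R}, \eqref{eq:fs} and \eqref{eq:sylvester},
\[
\|Q_0f\|_\infty\le\frac{\|Q_0f\|_0}{\sqrt{\dmin}}\le\frac{2\bar\sigma\|q\|_0}{\sqrt{\dmin}\,(\Lambda-\lambda)}\le\frac{3\zeta\bar\sigma}{\Lambda-\lambda}.
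\]

\emph{The bound in terms of $\kappa$.} Fix $x$, and let
\[
h_s=\sum_{k\in I}e^{-s\mu_k^0}\psi_k^0(x)\psi_k^0,\qquad
\tilde h_s=\sum_{k\notin I}e^{-s\mu_k^0}\psi_k^0(x)\psi_k^0 .
\]
Split \eqref{eq:sylvester} at time $T$ to get $Q_0f(x)=J_1-J_2+J_3$, where
\[
J_1=\int_0^T(e^{-sL_0}Rf_s)(x)\,ds,\quad
J_2=\int_0^T\langle h_s,Rf_s\rangle_0\,ds,\quad
J_3=\int_T^\infty\langle\tilde h_s,Rf_s\rangle_0\,ds .
\]

For $J_1$, let $v=(L_0+T^{-1})^{-1}q$, so that $0\le v\le\kappa$. Then
\[
\int_0^Te^{-sL_0}q\,ds=v-e^{-TL_0}v+\frac1T\int_0^Te^{-sL_0}v\,ds\le2\kappa .
\]
Since $e^{-sL_0}$ is nonnegative, the first bound in \eqref{eq:R} gives $|J_1|\le4\kappa\bar\sigma e^{\lambda T}$.

For $J_2$, note that $s(\mu+T^{-1})\le1+s\mu\le e^{2s\mu}$ when $0<s\le T$ and $\mu\ge0$. By Lemma \ref{lem:basic}(ii),
\[
\|h_s\|_E^2\le\kappa\sum_{k\in I}(\mu_k^0+T^{-1})e^{-2s\mu_k^0}\psi_k^0(x)^2\le\frac{\kappa\sigma^2}{s}.
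\]
With \eqref{eq:R}, \eqref{eq:fs} and $\int_0^Ts^{-1/2}ds=2\sqrt T$, this gives $|J_2|\le4\kappa\sigma e^{3\lambda T/2}$.

For $J_3$, let $s\ge T$ and $\mu\ge\Lambda$. Then
\[
(\mu+T^{-1})e^{-2s\mu}\le T^{-1}e^{T\mu-2s\mu}\le T^{-1}e^{-T\mu}e^{-2\Lambda(s-T)}.
\]
Lemma \ref{lem:basic}(ii) and \eqref{eq:T} yield $\|\tilde h_s\|_E\le\sigma\sqrt{\kappa/T}\,e^{-\Lambda(s-T)}$. Therefore
\[
|J_3|\le\frac{2\kappa\sigma e^{3\lambda T/2}}{T(\Lambda-\lambda)}\le\frac{2\kappa\sigma\Lambda e^{3\lambda T/2}}{\Lambda-\lambda}.
\]
The three bounds add up to at most $10\kappa\bar\sigma\Lambda e^{3\lambda T/2}/(\Lambda-\lambda)$. This proves \eqref{eq:claim}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:retain}]
Write $b=b(\lambda)$. Let $\mathcal U$ be the span of the $\cC$-eigenvectors in $I$, and let $\mathcal G=\operatorname{span}\{\psi_k:\mu_k>\lambda\}$. Define
\[
X=\max\{\langle u,g\rangle_0: u\in\mathcal U,\ g\in\mathcal G,\ \|u\|_0\le1,\ \|g\|\le1\}.
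\]
Take maximizers $u,g$, and let $h\in\mathcal G$ solve $Lh=g$. Then $\|h\|\le1/\lambda$ and $\cE(h)\le1/\lambda$, and the same bounds hold for $Ph$. By \eqref{eq:compare} and \eqref{eq:form}, $\|h\|_E$ and $\|Ph\|_E$ are at most $\sqrt b/\lambda$. Also $\|u\|_E\le\sqrt b$, because $\cE_0(u)\le a<\lambda$. Since $L_0u\in\mathcal U$ and $\|L_0u\|_0\le a$, \eqref{eq:R} gives
\[
X=\langle u,Lh\rangle_0=\langle L_0u,h\rangle_0-\langle u,Rh\rangle_0\le\frac{aX+2b}{\lambda}.
\]
Thus $X\le2b/(\lambda-a)$.

For $x\in\cC$ we have $u_x\in\mathcal U$. Put $\tilde u=u_x/(1+q)$, so that $\langle u_x,\cdot\rangle_0=\langle\tilde u,\cdot\rangle$. The $\langle\cdot,\cdot\rangle$-orthogonal projection of $\tilde u$ onto $\cF_\lambda$ has norm $w_\lambda(x)$, and its projection onto $\mathcal G$ has norm at most $X$. Hence
\[
w_\lambda(x)^2+X^2\ge\|\tilde u\|^2=\sum\frac{d_0u_x^2}{1+q}\ge1-\|u_x\|_E^2\ge1-b. \qedhere
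\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Assume \eqref{eq:main}. The error in Proposition \ref{prop:uniform} is at most $\gamma\sigma/3$. By Proposition \ref{prop:retain}, $1-w_\lambda\le1-\sqrt{1-\gamma/2}\le0.3\gamma$ on $\cC$. For $x\in\cC$ and $y\in\cB$ we get
\[
\sqrt{S_\lambda(x)}-\sqrt{S_\lambda(y)}\ge\sqrt{S^0(x)}-\sqrt{S^0(y)}-0.3\gamma\sigma-\tfrac23\gamma\sigma\ge\frac{\gamma\sigma}{30}>0 .
\]
It remains to check \eqref{eq:main} in the three cases.

(a) If $\lambda\le1/(2T)$, then $\lambda\le\Lambda/2$, and
\begin{equation}\label{eq:low}
\varepsilon(\lambda)\le20e^{3/4}\kappa\le42.5\kappa,\qquad b(\lambda)\le\frac{3\kappa}{2T}\le3\kappa .
\end{equation}
So $\varepsilon(\lambda)\le\gamma/4$. The lower bound on $\lambda$ gives $\beta(\lambda)\le3\kappa+\gamma/4\le\gamma/2$.

(b) Apply (a) with $T=\ell/\Lambda$ and use $\kappa\le\eta T$.

(c) The upper bound on $\lambda$ gives $\varepsilon(\lambda)\le\gamma/4$. Since $\lambda>0$, it also gives $b(\lambda)\le\eta\le\zeta\le\gamma\Lambda/12\le\gamma/6$. The lower bound on $\lambda$ then yields $\beta(\lambda)\le\gamma/6+\gamma/4\le\gamma/2$.
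\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:depth}]
Write $\varphi=\varphi_j$ and $b=b(\lambda)$. For $x\in\cC_j$ we have $u_x=u:=\one_{\cC_j}/\|\one_{\cC_j}\|_0$. Let $\hat u=u/\|u\|$, and define
\[
p_k=\langle\hat u,\psi_k\rangle^2,\qquad\theta_j(\lambda)=\sum_{\mu_k\le\lambda}p_k .
\]
For $f\in\cF_\lambda$ with $\|f\|\le1$, \eqref{eq:form} gives $|\langle u,f\rangle-\langle u,f\rangle_0|\le\|u\|_E\|f\|_E\le b$. Also $1\le\|u\|\le1+b/2$. Hence $|w_\lambda(x)-\sqrt{\theta_j(\lambda)}|\le3b/2\le4.5\kappa$. By \eqref{eq:low}, the error in Proposition \ref{prop:uniform} is at most $57\kappa\sigma$, and the first assertion follows. Since $\sum p_k=1$ and $\sum\mu_kp_k=\cE(\hat u)=\varphi$, Markov's inequality gives $\theta_j(\lambda)\ge1-\varphi/\lambda$.

We now show that the weights $p_k$ concentrate near $\mu_k=\varphi$. For any function $h$, let $\bar h$ be its $d_0$-weighted mean on $\cC_j$, and put $h'=(h-\bar h)\one_{\cC_j}$ and $h''=h\one_\cB$. We have
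\[
\langle\one_{\cC_j},Lh\rangle=\sum_{y\in\cC_j,\,z\in\cB}E(y,z)\big(h(y)-h(z)\big),\qquad
\langle\one_{\cC_j},h\rangle=\bar h\sum_{\cC_j}d+\sum_{\cC_j}d_Eh' .
\]
By the definition of $\varphi$, the terms containing $\bar h$ cancel in
\[
\langle\one_{\cC_j},(L-\varphi)h\rangle=\sum_{y\in\cC_j,\,z\in\cB}E(y,z)\big((1-\varphi)h'(y)-h''(z)\big).
\]
Cauchy--Schwarz gives $\langle\hat u,(L-\varphi)h\rangle^2\le2\varphi(\|h'\|_E^2+\|h''\|_E^2)$.

The function $h'$ is $\langle\cdot,\cdot\rangle_0$-orthogonal to every $\psi_k^0$ with $k\in I$, so $\|h'\|_0^2\le\cE_0(h')/\Lambda\le T\cE_0(h')$. By Lemma \ref{lem:basic}(ii),
\[
\|h'\|_E^2\le2\kappa\,\cE_0(h'),\qquad\|h''\|_E^2\le\kappa_j\big(\cE_0(h'')+\varphi\|h''\|_0^2\big).
\]
As $\cE_0(h')+\cE_0(h'')\le\cE(h)$, we obtain
\[
\langle\hat u,(L-\varphi)h\rangle^2\le2\varphi\kappa_j\langle h,(L+\varphi)h\rangle .
\]
For $h=(L+\varphi)^{-1}(L-\varphi)\hat u$ the two inner products are equal, and the inequality becomes
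\[
\sum_k\frac{(\mu_k-\varphi)^2}{\mu_k+\varphi}\,p_k\le2\varphi\kappa_j .
\]
The function $(\mu-\varphi)^2/(\mu+\varphi)$ decreases on $[0,\varphi]$ and increases afterwards. To finish, restrict the sum to $\mu_k\le\lambda$ if $\lambda<\varphi$, and to $\mu_k>\lambda$ if $\lambda>\varphi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
Consider the vector-valued map $F(x)=\sigma^{-1}(\psi_k(x))_{\mu_k\le\lambda}$. Its Euclidean length satisfies $\big||F|-\one_\cC\big|\le\rho$ and $|LF|\le\lambda|F|\le2\lambda$.

Let $H=L_0+\operatorname{diag}(q)$, so that $-H$ generates the walk killed at its first crossing. We have $H=(1+q)L+d_0^{-1}E$ and $H\one=q$. Put $t=5T$ and
\[
G=e^{-tH},\qquad J=\int_0^te^{-sH}d_0^{-1}E\,ds,\qquad\pi=\int_0^te^{-sH}q\,ds=\one-G\one .
\]
Entrywise, $0\le G\le e^{-tL_0}$ and $J\ge0$. Row $x$ of $G$ has sum $1-\pi(x)$ and is supported on the side containing $x$. Row $x$ of $J$ has sum $\pi(x)$ and is supported on the other side. The identity $F=GF+\int_0^te^{-sH}HF\,ds$ gives
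\begin{equation}\label{eq:killed}
|F-GF-JF|\le2\lambda\int_0^te^{-sH}(1+q)\,ds\le2\lambda(t+1)\le14\rho ,
\end{equation}
where we used $1\le2T$.

On $\cC$, \eqref{eq:killed} implies $1-\rho\le(1+\rho)(1-\pi)+\rho\pi+14\rho$, that is, $\pi\le16\rho$. Using \eqref{eq:killed} again,
\[
|F-e^{-tL_0}F|\le(1+2\rho)\pi+14\rho\le31\rho\qquad\text{on }\cC .
\]
For $x,y\in\cC$, \eqref{eq:T} and Cauchy--Schwarz give
\[
\Big|\frac{e^{-tL_0}(x,y)}{d_0(y)}-\sigma^2\Big|=\Big|\sum_{k\notin I}e^{-t\mu_k^0}\psi_k^0(x)\psi_k^0(y)\Big|\le e^{-4}\sigma^2 .
\]
Let $\bar F$ be the $d_0$-weighted mean of $F$ on $\cC$. Since $\sigma^2=1/\sum_\cC d_0$, we get $|F-\bar F|\le31\rho+(1+\rho)e^{-4}\le0.09$ on $\cC$. Thus $|\bar F|\ge0.9$, and for every $y\in\cC$ the component of $F(y)$ in the direction of $\bar F$ is at least $0.8$. On $\cB$, \eqref{eq:killed} now yields $0.8\pi\le|JF|\le16\rho$. So $\pi\le20\rho$ on all of $\cV$.

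Cutting the time axis into intervals of length $t$, we find
\[
(H+T^{-1})^{-1}q\le\sum_{i\ge0}e^{-5i}G^i\pi\le21\rho .
\]
The function $v=(L_0+T^{-1})^{-1}q$ satisfies $(H+T^{-1})v=(1+v)q\le(1+\kappa)q$. Hence $\kappa\le21\rho(1+\kappa)$, and $\kappa\le22\rho$.

This also proves the ``only if'' part. Conversely, if $\kappa\to0$, take $\lambda=\sqrt\kappa/T$. By \eqref{eq:low}, both $\varepsilon(\lambda)$ and $\beta(\lambda)$ are $O(\kappa)$. Propositions \ref{prop:uniform} and \ref{prop:retain} give $\operatorname{err}(\lambda)\le1-\gamma+O(\kappa)\to0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:log}]
Each side will consist of a large core and a thin tail, with the tail weakly joined to the opposite core. Let $h$ be a large integer. Divide $\cC$ into parts $X_0,\dots,X_h$, and $\cB$ into parts $Y_0,\dots,Y_h,\{y_+\},\{y_-\}$, where
\[
|X_0|=4^h,\qquad|Y_0|=8^h,\qquad|X_i|=|Y_i|=2^{h-i}\quad(1\le i\le h).
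\]
The cores are $X_0$ and $Y_0$. To join parts $A,A'$ with weight $\omega$ means to set $W(x,y)=\omega/(|A||A'|)$ for $x\in A$, $y\in A'$.

For $i\ge1$, join $X_i$ to $X_{i-1}$, and $Y_i$ to $Y_{i-1}$, with weight $\frac23|X_i|$. Join each of $y_\pm$ to $Y_0$ with weight $1/20$. Join every part to itself with the nonnegative weight that makes $d_0\equiv1$. On a tail, $P_0$ then moves toward the core with probability $2/3$. Otherwise it moves away, or stays put if it is at the tip. Finally, for $i\ge1$ join $X_i$ to $Y_0$, and $Y_i$ to $X_0$, with weight $|X_i|/h$. Then $\eta=1/h$ and $C\le2^{h+1}/h$.

\emph{The spectrum.} The functions that are constant on each part form an invariant subspace for $P$ and $P_0$, and both matrices vanish on its orthogonal complement. Restrict either matrix to the complement of the cores. On the tails, the positive test function $2^{i/2}$ shows that the spectral radius is at most $2\sqrt2/3<19/20$. On $y_\pm$ it equals $19/20$. So every function with mean zero on both cores has Rayleigh quotient at least $1/20$, which gives $\mu_3,\mu_3^0\ge1/20$. Moreover $\one_{\{y_+\}}-\one_{\{y_-\}}$ is an eigenvector of both $L$ and $L_0$ with eigenvalue $1/20$.

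For $I=\{1,2\}$ we therefore have $\Lambda=1/20$, $m=|\cC|$ and $\gamma=1-\sqrt{|\cC|/|\cB|}\to1$. Also $\eta\log m\to\log4<30\Lambda$. The centered indicator of $\cC$ shows that $0<\mu_2\le2C\,4^{-h}\le2^{2-h}/h$. We consider four ranges of cutoffs.

If $\lambda<\mu_2$, then $S_\lambda$ is constant.

If $\mu_2\le\lambda<1/20$, then $S_\lambda$ is a constant plus $\psi_2^2$. The function $\psi=\psi_2/\|\psi_2\|_\infty$ is constant on each part. It is orthogonal to the constants, and $Y_0$ carries a fraction $1-o(1)$ of the total degree, so $\psi=o(1)$ on $Y_0$. Let $Z$ be the discrete-time walk with transition matrix $P$, and let $\tau$ be its hitting time of the cores. For $h\ge19$, each step from outside the cores enters one with probability at least $1/(h+1)$, so $\mathbb{E}_x\tau\le h+1$. Optional stopping gives $|\psi(x)-\mathbb{E}_x\psi(Z_\tau)|\le\mu_2(h+1)=o(1)$. If $\alpha$ is the value of $\psi$ on $X_0$, then uniformly in $x$,
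\[
\psi(x)=\alpha\,\mathbb{P}_x(Z_\tau\in X_0)+o(1).
\]
In particular $|\alpha|\to1$. From the tip of a tail, the walk reaches the core on its own side first only if its first $h$ steps avoid the cross edges. This has probability $(1+1/h)^{-h}\to1/e$. Hence $|\psi|\le1/e+o(1)$ on $X_h\subset\cC$, while $|\psi|\ge1-1/e-o(1)$ on $Y_h\subset\cB$.

If $1/20\le\lambda<1$, then $S_\lambda(y_+)\ge1/2$. All functions in $\cF_\lambda$ are constant on $X_0$, so $S_\lambda\le4^{-h}$ there by \eqref{eq:extremal}.

If $\lambda\ge1$, then $\cF_\lambda$ contains all mean-zero functions supported on $Y_0$. So $S_\lambda\ge(1-8^{-h})/(1+4^{-h})$ on $Y_0$, while $S_\lambda\le1/d=1/(1+1/h)$ on $X_h$.

For large $h$, separation fails in all four ranges.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:example}]
Take $T=c_1M^{2/p}$ and $I=\{k:\mu_k^0<1/T\}$, so that $\Lambda\ge1/T$. For large $c_1$ we have $T>1$ and $e^{-T}\le1/M$, and \eqref{eq:heat} gives
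\[
\sum_ke^{-T\mu_k^0}\psi_k^0(x)^2=e^{-TL_0}(x,x)\le\frac1{12M}\qquad(x\in\cB).
\]
Thus $S^0\le e/(12M)\le1/(4M)$ on $\cB$. The clique has the simple eigenvalue $0$, and its other eigenvalues equal $1$. So $a=0$, $S^0=1/M$ on $\cC$, $\gamma\ge1/2$, and \eqref{eq:T} holds on both sides.

On $\cC$ the mean of $q$ is $C/M$, so $(L_0+T^{-1})^{-1}q\le TC/M+\eta$ there. On $\cB$, \eqref{eq:heat} and $\sum_\cB q=C$ give, for $z>0$,
\begin{equation}\label{eq:green}
(L_0+z)^{-1}q\le\frac{AC}{z|\cB|}+\int_0^\infty e^{-zs}\min\{\eta,ACs^{-p/2}\}\,ds .
\end{equation}
For $p=1$ the integral is $O(C/\sqrt z)$. For $p\ge3$ it is $O(\xi)$, as one sees by splitting at $s=(C/\eta)^{2/p}$. The inequalities $C/M\le\eta\le C$ imply $\eta\le\xi$ and $CM^{2/p-1}\le\xi$ in both cases. Taking $z=1/T$ therefore gives $\kappa=O(\xi)$.

Finally, $\xi\le1$ implies $C\le M$, so $\varphi_1=C/(M+C)\ge C/(2M)$. Taking $z=\varphi_1$ in \eqref{eq:green} gives the bound on $\kappa_1$.
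\end{proof}

\section{Further Comments}

{\it The role of $I$.} In Theorem \ref{thm:main} the set $I$ only certifies that the background stays below the clusters up to level $\Lambda$. The cutoffs that are shown to work lie below $\Lambda$, and may use fewer than $|I|$ eigenvectors. The assumptions say nothing about the localization of eigenvectors outside $I$, which is why we keep a distance from $\Lambda$.

{\it What is not settled.} Theorem \ref{thm:converse} concerns high contrast for one cluster at cutoffs well below $1/T$. It does not exclude separation with a small margin, or at deeper cutoffs, on a particular graph with large $\kappa$. For $\lambda\gg1/T$ we have not determined the best exponent in the factor $e^{3\lambda T/2}$. The numerical constants have not been optimized, and we do not claim that they cover the datasets in \cite{CM}.

\end{document}
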